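# On the Price of an Adaptive Dead Zone for Elman Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A dead zone makes the online training of an Elman network (EN) converge by suspending updates when the error is no larger than the noise. The noise level δ is rarely known, so the dead zone must be adapted. This paper determines what the adaptation costs, measured by the number of errors that exceed δ + ε on an arbitrary infinite sequence. For every norm on the outputs, the worst-case ratio between this number and its counterpart for known δ is characterized by a geometric modulus of the norm, up to absolute constants in the count and in ε. The ratio has order log(1/ε) if and only if the dead zone is a polytope. It has order 1/√ε for the Euclidean norm with two or more outputs. It is attained by a new cascade of dead zones whose updates terminate. For an output layer with m weights, the cascade makes O(m² log²(1/ε)) such errors in polynomial time, whereas every rule that predicts with one weight vector makes polynomially many in 1/ε. With all weights unknown and no stability assumption, a computationally expensive version matches the optimal worst-case predictor of the true EN, with slightly enlarged disturbance bounds, at all but polylogarithmically many steps.**

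***Index Terms*—Adaptive dead zone, bounded noise, Elman networks (ENs), mistake bounds, weight convergence.**

## I. Introduction

ELMAN NETWORKS (ENs) [1] predict a sequence by feeding their hidden layer back as context. When they are trained in real time, noise can make the weights drift. Stochastic convergence theory [2] assumes that the weights stay bounded. Adaptive filtering instead uses a dead zone, within which errors cause no update [3], [4]. If the width of the zone is slightly above the noise level δ, training of a linear model stops after finitely many updates and the error remains close to δ. A narrower zone permits bursts of large errors [5], and a wider one sacrifices accuracy.

Song [6] proposed to learn the dead zone together with the weights of an EN. That paper also argued that a multiple-input–multiple-output (MIMO) network needs a dead zone component for each output. Its error bound is asymptotic and is stated in terms of an equivalent disturbance that includes the error of the hidden layer. Two questions therefore remain. How many errors must be paid to reach the true noise level without knowing it? And does the shape of a MIMO dead zone matter?

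Unknown noise bounds have long been estimated in adaptive control and set-membership identification [7], [8]. The basic device is to raise an estimate of δ whenever the data refute it. If a known level costs d errors, raising the estimate in steps of ε costs order d/ε errors. The general framework of Ho *et al.* [9] allows the disturbance bound to be one of the unknown parameters. Its mistake bounds grow with the reciprocal of a robustness margin or with a packing number. Related online learning results concern noise-free data [10], [11], nonexpansive dynamics [12], or the cost of predicting from within the model class in classification [13].

This paper answers both questions. Call an error *excess* if it is larger than δ + ε. The *price* of adaptation is the largest factor, over all model classes, by which ignorance of δ multiplies the optimal number of excess errors. Theorems 1–3 determine the price for every norm and give the following orders as ε → 0.

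| Shape of the dead zone | Price |
|---|---|
| Interval or box, any number of outputs | $\log(1/\varepsilon)$ |
| Any fixed polytope | $\log(1/\varepsilon)$ |
| Any other shape | more than any multiple of $\log(1/\varepsilon)$ |
| Euclidean ball, two or more outputs | $\varepsilon^{-1/2}$ |
| $\ell_q$ ball, $1<q<\infty$, two or more outputs | $\varepsilon^{-1+1/\max(q,2)}$ |

Thus separate dead zones for the outputs can be exponentially cheaper to adapt than one Euclidean dead zone, which gives a precise form to the intuition in [6]. The logarithmic price requires a new kind of algorithm. Every rule that predicts with a single weight vector pays a polynomial price, however its dead zone is adapted.

The proposed algorithm combines predictions at geometrically decreasing resolutions. In this it resembles chaining [14] and the intersection of confidence intervals [15]. To the best of my knowledge, the merging rule, the modulus that governs it, and the resulting upper and lower bounds are new.

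Section II describes the networks and the algorithm. Section III proves convergence and optimality and applies them to both layers of an EN. Section IV constructs worst-case sequences for small ENs, and Section V concludes.

## II. ENs and Dead Zone Training Algorithms

### A. EN Structure and Fixed Dead Zone Training

An EN with $n$ inputs, $m$ hidden neurons, and $h$ outputs generates data by

$$s(t)=\tanh\big(Ws(t-1)+Ux(t)+b\big)+\xi(t) \tag{1}$$

$$y(t)=g\big(Cs(t)+a\big)+\nu(t) \tag{2}$$

where $x(t)\in[-1,1]^n$ and $\xi,\nu$ are bounded disturbances. The output activation $g$ acts on each coordinate. It is either the identity or $\sigma(u)=1/(1+e^{-4u})$. Since $\sigma(u)=(1+\tanh 2u)/2$, the networks of [6] are included. No statistical or excitation assumption is made. In particular, inputs may depend on earlier outputs, as in sequence prediction.

Fix a norm $\|\cdot\|$ on $\mathbb R^h$, and let $B(z,r)$ be its closed ball. At step $t$, a *trainer* receives $x(t)$, predicts $\hat y(t)$, and then receives $y(t)$. Its error is $e(t)=y(t)-\hat y(t)$. Trainers are deterministic unless stated otherwise.

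A *model* $f$ is any rule that computes $f(t)\in\mathbb R^h$ from $t$, $x(t)$, and earlier data. The undisturbed output of an EN is an example. Given a class $\mathcal F$ of models, a finite or infinite data sequence has *level* $\delta$ if some $f\in\mathcal F$ satisfies

$$\|y(t)-f(t)\|\le\delta\qquad\text{for all }t. \tag{3}$$

A sequence of level $\delta$ also has every larger level. Units are chosen so that $\delta\le1$. Two optimal error counts will be compared.

- **Known level.** $d(\mathcal F,\eta)$ is the least $d$ such that, for each $\Delta\in[0,1]$, some trainer $T(\Delta,\eta)$ has $\|e(t)\|>\Delta+\eta$ at most $d$ times on every sequence of level $\Delta$.
- **Unknown level.** $M(\mathcal F,\varepsilon)$ is the least $M$ such that one trainer has $\|e(t)\|>\delta+\varepsilon$ at most $M$ times on every sequence of every level $\delta\le1$.

The following fixed dead zone trainers are standard. They adapt the halving algorithm [10], the ellipsoid method [16], and the perceptron rule.

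*Lemma 1:* Let $0<\eta\le1$.

(a) Suppose that each model in $\mathcal F$ stays within $\eta$ of one of $N$ given models. Then $d(\mathcal F,\eta)\le(h+1)\ln N$.

(b) Let $h=1$ and $f(t)=g(w^Ts(t))$, where $s(t)$ is available to the trainer, $\|s(t)\|_2\le1$, and $\|w\|_2\le A$. Then

$$d(\mathcal F,\eta)\le\min\Big\{2m(m+1)\ln\frac{A+1}{\eta},\ \frac{A^2}{\eta^2}\Big\}.$$

These trainers can be started at any step, and they update only when $\|e(t)\|>\Delta+\eta$.

*Proof:* (a) Every probability measure on $\mathbb R^h$ has a *centerpoint*, a point such that each closed half-space containing it has mass at least $1/(h+1)$ [17]. Predict a centerpoint of the outputs of the surviving models. If $\|e(t)\|>\Delta+\eta$, discard the models whose outputs lie outside $B(y(t),\Delta+\eta)$. Some closed half-space contains the prediction and misses this ball, so a fraction at least $1/(h+1)$ is discarded. One model always survives.

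(b) Let $w^*$ satisfy (3) at level $\Delta$. Maintain an ellipsoid, initially the ball of radius $A+1$, and predict with its center. The weights with current error at most $\Delta+\eta$ form a convex set that contains the ball of radius $\eta$ about $w^*$. If the center is outside this set, a central cut retains that ball and multiplies the volume by at most $e^{-1/(2m+2)}$ [16]. This gives the first bound.

For the second, start from $w=0$ and add $\eta\,\mathrm{sign}(e)s$ when $|e|>\Delta+\eta$. Since $g$ is increasing and 1-Lipschitz, $\mathrm{sign}(e)(w^*-w)^Ts>\eta$ at such a step. Hence $\|w-w^*\|_2^2$ decreases by more than $\eta^2$. ∎

### B. Proposed Cascade of Dead Zones

Suppose that a coarse prediction $c$ and a finer prediction $p$ place the next output in the *lens*

$$L=B(p,r)\cap B(c,r+4\eta). \tag{4}$$

Call $z$ a *center* of this lens if $L\subseteq B(z,r+\eta)$. The centers form a closed set that contains $p$. Moving from $c$ to a nearby center gains most of the accuracy of $p$ if $p$ is right, and it does little harm if $p$ is wrong. The longest move that may be needed is

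$$\omega_r(\eta)=\sup_{p,c}\ \min\{\|z-c\|:\ z\text{ is a center of }L\}. \tag{5}$$

Write $\omega=\omega_2$ and $\eta_j=2^{-j}$. For $\varepsilon=2^{-J}$ with $J\ge1$, define

$$\Pi(\varepsilon)=\sum_{j=1}^J\frac{\omega(\eta_j)}{\eta_j}. \tag{6}$$

This quantity depends only on the norm. Section III shows that it is the price of adaptation.

*Lemma 2:* For all $r,\eta>0$, the following hold.

(a) $3\eta\le\omega_r(\eta)\le 3r/2+3\eta$.

(b) $\omega_r(\eta)$ is nondecreasing in $r$, and $\omega_r(\eta)/\eta=\omega_{r/\eta}(1)$.

(c) For the maximum norm, $\omega_r(\eta)=3\eta$. A center is obtained by clipping each $p_i$ to $[c_i-3\eta,c_i+3\eta]$.

*Proof:* Translate so that $p=0$.

(a) If $\|c\|=4\eta$, then $L=B(0,r)$, and all centers have norm at most $\eta$. This gives the lower bound. If $L$ is empty, $c$ is a center. Otherwise $\|c\|\le2r+4\eta$, and $c/4$ is a center by convexity of the norm.

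(b) For $u\ge0$, the lens with radius parameter $r+u$ contains $L+B(0,u)$. Each of its centers is therefore a center of $L$. The identity follows by scaling.

(c) Let $y\in L$, and let $z$ be the clipped point. If $|c_i|\le3\eta$, then $z_i=0$ and $|y_i|\le r$. If $c_i>3\eta$, then $z_i=c_i-3\eta>0$ and $z_i-r-\eta\le y_i\le r$. The remaining case is symmetric. ∎

The cascade has stages $j=0,\dots,J$. Stage $j$ uses trainers $T(\Delta,\eta_j)$ with a known error bound $d_j$. The stages share a lower estimate $\ell$ of the noise level, and their dead zones are

$$\Delta_j=\text{the least multiple of }\eta_j\text{ that exceeds }\ell. \tag{7}$$

*Summary of the Cascade Algorithm:*

- **Step 0:** Set $\ell=-\varepsilon$. At each stage, launch $T(\Delta_j,\eta_j)$.
- **Step 1:** Receive $x(t)$ and collect the predictions $p_0,\dots,p_J$ of the stages.
- **Step 2:** Set $c_0=p_0$. For $j=1,\dots,J$, form the lens (4) with $p=p_j$, $c=c_{j-1}$, $r=\ell+2\eta_j$, and $\eta=\eta_j$. Choose a center $c_j$ with $\|c_j-c_{j-1}\|\le\omega(\eta_j)$. Predict $\hat y(t)=c_J$.
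- **Step 3:** Pass $y(t)$ to all stages. Stage $j$ *errs* if $\|y(t)-p_j\|>\Delta_j+\eta_j$.
- **Step 4:** If any current trainers have erred $d_j+1$ times since launch, raise $\ell$ to the largest of their dead zones. Recompute (7), and launch a new trainer wherever $\Delta_j$ changes. Return to Step 1.

*Remark 1:*

- For one output or for the maximum norm, Step 2 is the coordinatewise rule
$$c_j=\mathrm{clip}\big(p_j,\ [c_{j-1}-3\eta_j,\ c_{j-1}+3\eta_j]\big). \tag{8}$$
The cascade then costs essentially as much as $J+1$ fixed dead zone trainers.
- A general trainer is launched by replaying the earlier data to it. The trainers of Lemma 1 need no replay.

## III. Convergence and Optimality of the Cascade

### A. Convergence Proof

*Theorem 1:* Let $\varepsilon=2^{-J}$. On every sequence of level $\delta\le1$, the stages err at most $\sum_{j=0}^J(2^j+1)(d_j+1)$ times in total. After the last such step, $\|e(t)\|\le\delta+3\varepsilon$. If the trainers of Lemma 1 are used, all weights and dead zones then remain constant. The number of steps with $\|e(t)\|>\delta+3\varepsilon$ is at most

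$$2(d_0+1)+\sum_{j=1}^J(d_j+1)\Big(8+\frac1{\eta_j}\sum_{i=j}^J\omega(\eta_i)\Big). \tag{9}$$

For the maximum norm, (9) is at most $14\sum_{j=0}^J(d_j+1)$. For every norm and every class,

$$M(\mathcal F,3\varepsilon)\le6\,\big(d(\mathcal F,\varepsilon)+1\big)\,\Pi(\varepsilon). \tag{10}$$

*Proof:* A trainer can err $d_j+1$ times only if $\Delta_j<\delta$. Thus $\ell$ is nondecreasing, and at every step

$$-\varepsilon\le\ell<\delta,\qquad \ell<\Delta_j\le\ell+\eta_j,\qquad 0\le\Delta_j\le1. \tag{11}$$

In particular, $0<\ell+2\eta_j\le2$ for $j\ge1$, so Step 2 is possible by Lemma 2(b).

Each value of $\Delta_j$ belongs to one trainer, which errs at most $d_j+1$ times. There are at most $2^j+1$ values. This proves the bound on the total number of stage errors.

We next show that

$$\text{if stages }0,\dots,j\text{ do not err, then }\ \|y(t)-c_j\|\le\ell+3\eta_j. \tag{12}$$

By (11), a stage $j$ that does not err has $\|y(t)-p_j\|\le\ell+2\eta_j$. This proves (12) for $j=0$. For $j\ge1$, induction also gives $\|y(t)-c_{j-1}\|\le\ell+6\eta_j$. Hence $y(t)$ lies in the lens of Step 2, and (12) follows because $c_j$ is a center.

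Taking $j=J$ in (12) shows that $\|e(t)\|\le\delta+3\varepsilon$ whenever no stage errs. This proves the convergence statements.

Now consider a step with $\|e(t)\|>\delta+3\varepsilon$, and charge it to the smallest $j$ for which stage $j$ errs. Stage 0 receives at most $2(d_0+1)$ charges. For $j\ge1$, put $\Omega_j=\sum_{i=j}^J\omega(\eta_i)$. By (12) and the bounds on the moves in Step 2,

$$\delta<\|e(t)\|\le\|y(t)-c_{j-1}\|+\|c_{j-1}-c_J\|\le\ell+6\eta_j+\Omega_j .$$

Together with (11), this gives

$$\delta-6\eta_j-\Omega_j<\Delta_j<\delta+\eta_j. \tag{13}$$

At most $8+\Omega_j/\eta_j$ multiples of $\eta_j$ satisfy (13), and each accounts for at most $d_j+1$ charges. This proves (9). For the maximum norm, $\Omega_j\le6\eta_j$.

Finally, we may take $d_j=d(\mathcal F,\varepsilon)$ at every stage. Exchanging the order of summation gives $\sum_j\Omega_j/\eta_j\le2\Pi(\varepsilon)$. Lemma 2(a) gives $2+8J\le10\Pi(\varepsilon)/3$. These two bounds imply (10). ∎

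The saving comes from (13). The finest stage may try all $1/\varepsilon$ dead zones. Most of its failures occur while $\ell$ is far below $\delta$, and the coarser stages keep those failures from becoming excess errors.

### B. Matching Lower Bound for Every Norm

*Theorem 2:* For every norm, every $\varepsilon=2^{-J}$, and every integer $d\ge1$, there is a class $\mathcal F$ such that

$$d(\mathcal F,0)\le d+1\qquad\text{and}\qquad M(\mathcal F,\varepsilon/16)\ge\frac{d\,\Pi(\varepsilon)}{320}. \tag{14}$$

*Proof:* We use levels below 16 and tolerance $\varepsilon$. Dividing all outputs by 16 then gives (14).

*Choice of scales.* Group the indices $1\le j\le J$ by the value of $\lfloor\log_2\omega(\eta_j)\rfloor$, and keep the largest index in each group. Its term in (6) is at least one quarter of the sum over its group. Next keep only the groups whose labels lie in the best residue class modulo 5. The remaining terms sum to at least $\Pi(\varepsilon)/20$. When they are listed by decreasing $\omega(\eta_j)$, each value of $\omega$ is at most $1/16$ of the preceding one.

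In this order, assign $\lceil\omega(\eta_j)/(16\eta_j)\rceil$ consecutive *phases* to each remaining scale. The number of phases is $K\ge\Pi(\varepsilon)/320$. Let $\zeta_k$ be the scale of phase $k$, and put

$$r_1=2,\qquad r_{k+1}=r_k+4\zeta_k .$$

By Lemma 2(a), the phases of a scale $\zeta$ together raise $r$ by at most $\omega(\zeta)/4+4\zeta<2\omega(\zeta)$. Since $\omega(\zeta)\le9/2$, we have $r_{K+1}<16$.

After phase $k$, the remaining phases of the same scale add at most $\omega(\zeta_k)/4$, and later scales add at most $2\omega(\zeta_k)/15$. Also $\varepsilon\le\zeta_k\le\omega(\zeta_k)/3$. Therefore

$$r_{K+1}+\varepsilon<r_{k+1}+\tfrac34\,\omega(\zeta_k). \tag{15}$$

Since $r_k\ge2$, (5) and Lemma 2(b) provide a vector $v_k$ such that every center of

$$L_k=B(v_k,r_k)\cap B(0,r_{k+1})$$

has norm greater than $\frac34\omega(\zeta_k)$.

*The class.* The input takes $K$ values, labeled $1,\dots,K$. A model of *type $k$* outputs 0 when the input is not $k$. When the input is $k$, it outputs $v_k$, except at no more than $d$ times at which its output is arbitrary. Let $\mathcal F$ consist of these models and the zero model.

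If the level $\Delta$ is known, predict 0 until the first error larger than $\Delta$. The input $k$ at that step reveals the type. Thereafter predict $v_k$ on input $k$ and 0 on the other inputs. At most $d$ further errors exceed $\Delta$, so $d(\mathcal F,0)\le d+1$.

*The sequence.* Fix any trainer. In phase $k$, present input $k$ repeatedly and respond to each prediction $\hat y$ as follows.

- *Probe.* If $\hat y$ is not a center of $L_k$, choose $y\in L_k$ with $\|y-\hat y\|>r_k+\zeta_k\ge r_k+\varepsilon$.
- *Strike.* Otherwise choose $y=-r_{k+1}\hat y/\|\hat y\|$. By (15), $\|y-\hat y\|=r_{k+1}+\|\hat y\|>r_{K+1}+\varepsilon$.

A phase ends after $d$ strikes. All outputs in phase $k$ have norm at most $r_{k+1}$.

If some phase $k$ reaches $dK$ probes, stop. The sequence then has level $r_k$, as witnessed by a model of type $k$. Indeed, the outputs of earlier phases have norm at most $r_k$, the probes lie within $r_k$ of $v_k$, and the strikes of this phase are covered by the exceptions. Its $dK$ probes are thus excess errors.

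Otherwise all phases end. The zero model witnesses level $r_{K+1}$, and all $dK$ strikes are excess errors. ∎

*Remark 2:* Randomization gains at most a factor $h+1$. Given a randomized trainer, form a deterministic one that predicts a centerpoint of the distribution of its prediction. On any fixed sequence, each excess error of the deterministic trainer is an excess error of the randomized one with probability at least $1/(h+1)$. This follows from the half-space argument in Lemma 1(a).

### C. Dependence on the Shape of the Dead Zone

*Theorem 3:* As $\varepsilon=2^{-J}\to0$, the following hold.

(a) For the maximum norm, $\Pi(\varepsilon)=3\log_2(1/\varepsilon)$ in every dimension.

(b) If the unit ball is a polytope, then $\Pi(\varepsilon)=\Theta(\log(1/\varepsilon))$. Otherwise $\Pi(\varepsilon)/\log(1/\varepsilon)\to\infty$.

(c) For the $\ell_q$ norm with $1<q<\infty$ and $h\ge2$, $\Pi(\varepsilon)=\Theta(\varepsilon^{-1+1/Q})$, where $Q=\max(q,2)$. The constants depend only on $q$.

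*Proof:* Part (a) is Lemma 2(c). In the other parts, take $p=0$ in (4).

(b) By Lemma 2, $\omega(\eta)/\eta$ is at least 3 and does not decrease as $\eta\downarrow0$. It suffices to prove that this ratio is bounded exactly for polytopes.

Suppose that $\|y\|=\max_i a_i^Ty$ for finitely many vectors $a_i$. The centers of a nonempty lens are the solutions of

$$-a_i^Tz\le r+\eta-\max_{y\in L}a_i^Ty\qquad\text{for all }i.$$

This system is feasible, and $c$ violates each inequality by at most $3\eta$. Hoffman's theorem [18] bounds the distance to the solution set of a feasible linear system by the largest violation times a constant that depends only on the coefficient matrix and the norm. Hence $\omega(\eta)=O(\eta)$.

Conversely, suppose that the ratio is bounded by $H$. By Lemma 2(b), $\omega_r(\eta)\le H\eta$ for all $r,\eta>0$. Let $y$ be an extreme point of the unit ball, and put

$$G(c)=\max\{\|y+c\|,\|y-c\|\}-1 .$$

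Then $G\ge0$, with equality only at $c=0$. For $c\ne0$, the lens with $r=1$ and $\eta=G(c)/4$ contains $\pm y$. A nearest center $c'$ therefore satisfies

$$G(c')\le G(c)/4,\qquad \|c'-c\|\le HG(c)/4 .$$

Iteration converges to a zero of $G$, that is, to 0. Summing the moves gives $\|c\|\le HG(c)/3$.

Let $B^*$ be the dual unit ball and $\Phi_y=\{\phi\in B^*:\phi(y)=1\}$. The derivative of the norm at $y$ in direction $c$ is $\max_{\phi\in\Phi_y}\phi(c)$. Replacing $c$ by $uc$ in the last inequality and letting $u\downarrow0$ yields

$$\max_{\phi\in\Phi_y}|\phi(c)|\ge3\|c\|/H\qquad\text{for all }c .$$

Thus the convex hull of $\Phi_y\cup(-\Phi_y)$ contains $(3/H)B^*$.

Choose $\phi_1,\dots,\phi_h\in\Phi_y$ with maximal absolute determinant. By Cramer's rule, every element of $\Phi_y$ has coordinates in $[-1,1]$ in this basis. Hence

$$2^h|\det(\phi_1,\dots,\phi_h)|\ge(3/H)^h\,\mathrm{vol}(B^*).$$

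The simplex with vertices $0,\phi_1,\dots,\phi_h$ lies in $B^*$, and its volume has a positive lower bound independent of $y$. On this simplex the dual norm of $\phi$ equals $\phi(y)$. Simplices belonging to different extreme points $y,y'$ can therefore meet only in the hyperplane $\phi(y-y')=0$. Since $B^*$ has finite volume, there are finitely many extreme points, and the unit ball is a polytope.

(c) It suffices to show that $\omega(\eta)=\Theta(\eta^{1/Q})$. Let $\eta\le1/2$ and $R=2+4\eta$. Uniform convexity of $\ell_q$ [19] gives $\kappa>0$, depending only on $q$, such that

$$\|(u+v)/2\|\le R-\kappa\|u-v\|^Q\qquad\text{whenever }\|u\|,\|v\|\le R .$$

If $\kappa\|c\|^Q<3\eta$, the center 0 is within $(3\eta/\kappa)^{1/Q}$ of $c$. Otherwise put $\lambda=3\eta/(\kappa\|c\|^Q)\le1$ and $z=c-\lambda c/2$. For $y\in L$,

$$\|y-z\|\le(1-\lambda)\|y-c\|+\lambda\|y-c/2\|\le R-3\eta .$$

Thus $z$ is a center, and $\|z-c\|\le(3\eta/\kappa)^{1/Q}$. This proves the upper bound.

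For the lower bound, choose $y$ of norm 2, a vector $v$, and a linear isometry $S$ as follows:

- if $q\ge2$, let $y\propto(1,0,\dots)$, $v=(0,1,0,\dots)$, and $Sz=(-z_1,z_2,-z_3,\dots,-z_h)$;
- if $q<2$, let $y\propto(1,1,0,\dots)$, $v=(1,-1,0,\dots)$, and $Sz=(-z_2,-z_1,-z_3,\dots,-z_h)$.

In both cases $Sy=-y$, $Sv=v$, and $(z+Sz)/2$ is a multiple of $v$. The function $\psi(u)=\|y+uv\|-2$ is even and convex. Expansion at 0 gives $\psi(u)\sim\kappa'|u|^Q$ with $\kappa'>0$.

Let $u_1,u_4>0$ solve $\psi(u_1)=\eta$ and $\psi(u_4)=4\eta$, and take $c=u_4v$. The lens contains $\pm y$, so any center $z$ satisfies $\|y\pm z\|\le2+\eta$. The same inequalities hold for $Sz$ and hence for $(z+Sz)/2=uv$. Therefore $|u|\le u_1$, and

$$\|c-z\|\ge\|c-uv\|\ge(u_4-u_1)\|v\|=\Theta(\eta^{1/Q}). \qquad∎$$

### D. Convergence of the Output Layer

Theorem 1 and Lemma 1(b) give the following result, which can be applied separately to each output with its own unknown level.

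*Corollary 1:* Consider an output neuron $g(w^Ts(t))$ on a given hidden layer, with $\|s(t)\|_2\le1$ and $\|w\|_2\le A$. With ellipsoid stages, the cascade makes

$$O\Big(m^2\log\frac1\varepsilon\,\log\frac{A+1}\varepsilon\Big)$$

errors larger than $\delta+3\varepsilon$ and uses $O(m^2\log(1/\varepsilon))$ arithmetic operations per step. With perceptron stages, it makes at most $19A^2/\varepsilon^2+14(J+1)$ such errors and uses $O(m\log(1/\varepsilon))$ operations per step. In both cases the weights are eventually constant.

The polylogarithmic bound is the main gain. Dimension-free bounds of order $A^2/\varepsilon^2$ are also familiar from cutting-plane analysis [20].

### E. Convergence With an Unknown Hidden Layer

Now let all parameters of (1) and (2) be unknown. The weights and biases lie in $[-A,A]$, where $A\ge1$, and

$$s(0)\in[-1,1]^m,\qquad \|\xi(t)\|_\infty\le\alpha\le1,\qquad |\nu_i(t)|\le\beta_i\le1 .$$

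Let $\theta=(W,U,b,C,a,s(0),\alpha,\beta)$, and let $P$ be its number of entries. The network may be multistable or chaotic. It may then amplify $\xi$, so the appropriate benchmark is the error that remains unavoidable when $\theta$ is known.

Let $Y_\theta(t)$ be the set of outputs that $\theta$ can produce at step $t$, under the observed inputs and under admissible disturbances that reproduce all earlier outputs. Along the observed sequence, define

$$R_i(\theta)=\sup_t\ \tfrac12\sup\{|y_i-y_i'|:\ y,y'\in Y_\theta(t)\}. \tag{16}$$

This is the radius of information of set-membership estimation [21]. At each step, the half-width in (16) is the smallest error that a predictor knowing $\theta$ can guarantee. Let $\theta^\gamma$ denote $\theta$ with $\alpha$ and all $\beta_i$ increased by $\gamma$.

*Theorem 4:* Let $\gamma,\varepsilon\in(0,1/2]$. There is a trainer, depending only on the architecture, $A$, $\gamma$, and $\varepsilon$, with the following property. On every sequence generated by (1) and (2), it makes finitely many updates, and each output satisfies

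$$|e_i(t)|\le R_i(\theta^\gamma)+\varepsilon$$

at all but

$$O\Big(P\,\log\frac{A(m+n)}{\gamma}\,\log\frac{mA}{\varepsilon}\Big) \tag{17}$$

steps. The implied constant is absolute.

*Proof:* Let $\tau=\gamma/(3(4mA+n+1))$. Form $\theta'$ by rounding the weights, biases, and initial state toward zero to multiples of $\tau$. Also raise each disturbance bound to a multiple of $\tau$, by an amount between $\gamma/3$ and $2\gamma/3$. There are at most $N=(2A/\tau+1)^P$ possible vectors $\theta'$.

All states admissible for $\theta$, $\theta'$, or $\theta^\gamma$ lie in $[-3,3]^m$. On this cube, rounding changes each coordinate of the maps in (1) and (2) by at most $(3m+n+1)\tau$. Rounding $s(0)$ adds at most $mA\tau$ at the first step. The total change is at most $\gamma/3$.

This change can be absorbed in the disturbances at each step, leaving the states $s(t)$, $t\ge1$, and the outputs exactly as they were. Thus every trajectory of $\theta$ is a trajectory of $\theta'$, and every trajectory of $\theta'$ is a trajectory of $\theta^\gamma$. It follows that

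$$y(t)\in Y_{\theta'}(t)\subseteq Y_{\theta^\gamma}(t)\qquad\text{for all }t. \tag{18}$$

Fix an output $i$. To each grid vector associate the model that predicts the midpoint of the range of the $i$th coordinate over its set $Y(t)$, or 0 if that set is empty. By (18), the $i$th output sequence has level $R_i(\theta^\gamma)$ for this class of at most $N$ models. The level is at most $7mA$.

Measure the output in units of $7mA$, and run the scalar cascade with $J=\lceil\log_2(21mA/\varepsilon)\rceil$. Lemma 1(a) allows $d_j\le2\ln N$. Theorem 1 then gives termination of the updates and at most $14(J+1)(2\ln N+1)$ exceptional steps, which is (17). ∎

*Remark 3:*

- Suppose that $\alpha=0$ and that the rows of $W$ have $\ell_1$ norm at most $\rho<1$. State disturbances of size $\gamma$ move the state by at most $\gamma/(1-\rho)$, so
$$R_i(\theta^\gamma)\le\beta_i+\gamma+\frac{mA\gamma}{1-\rho}.$$
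Since $\gamma$ enters (17) only logarithmically, each output reaches its own noise level $\beta_i$ to within any tolerance at polylogarithmic cost. This is the guarantee sought in [6], with no hidden-layer error left in the bound.
- Theorem 4 bounds errors and not computation. Its trainer combines exponentially many set-membership predictors, and what converges is the set of candidate weight vectors retained at each stage.

## IV. Examples

The classes in Theorem 2 were built for the proof. The two examples below show that polynomial prices also occur in small ENs.

### Example 1 (One Weight Vector)

Conventional dead zone rules, including the output-layer rule of [6], predict $g(w(t)^Ts(t))$ with a weight vector $w(t)$ computed from earlier data. No such rule can match Corollary 1.

*Theorem 5:* Let $m\ge2$, let the hidden layer be $s(t)=\tanh x(t)$, and let the models be $g(w^Ts(t))$ with $\|w\|_2\le1$. There is $c_m>0$ such that, for all small $\varepsilon$, every trainer of the above form makes at least

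$$c_m\,\varepsilon^{-(m-1)/(m+3)}$$

errors larger than $\delta+\varepsilon$ on some sequence of level $\delta\le1$ with $\|s(t)\|_2\le1/2$.

*Proof:* The input can produce any $s$ with $\|s\|_2\le1/2$. The function $g$ is strictly increasing, and its slope on $[-1/2,1/2]$ lies between $1/3$ and 1.

Put $\kappa=\varepsilon^{2/(m+3)}$. By a volume argument, the unit sphere contains at least a constant times $\kappa^{-(m-1)/2}$ points with pairwise inner products at most $1-\kappa$. Since $\kappa^{-(m-1)/2}=\kappa^2/\varepsilon=\varepsilon^{-(m-1)/(m+3)}$, we may choose such points $v_1,\dots,v_K$ with $K$ of this order and $2\le K\le\kappa^2/(288\varepsilon)$. Set

$$\lambda=6\varepsilon/\kappa,\qquad r_k=\tfrac12+2\lambda(k-1).$$

Then $\lambda\le1/2$ and $r_K+\varepsilon<\frac12+\kappa/12<1$.

In phase $k=1,\dots,K-1$, respond to the current weight vector $w$ as follows.

- *Probe.* If $w^Tv_k<1-\kappa/2$, present $s=\lambda v_k$ and $y=r_k+g(\lambda)$. The trainer's error exceeds $r_k+\lambda\kappa/6=r_k+\varepsilon$. The error of $v_k$ is $r_k$, and that of every other $v_i$ lies in $[r_k,r_{k+1}]$.
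- *Strike.* Otherwise present $s=-v_k/2$ and $y=r_k+g(-(1-\kappa)/2)$, and end the phase. The trainer's error is at least $r_k+\kappa/12>r_K+\varepsilon$. The error of each $v_i$ with $i\ne k$ lies in $[r_k-1,r_k]\subseteq[-r_k,r_k]$.

If phase $k$ reaches $K$ probes, stop. Then $v_k$ witnesses level $r_k$, and these probes are excess errors. Otherwise $v_K$ witnesses level $r_K$, and all $K-1$ strikes are excess errors. ∎

With a known level, the ellipsoid trainer uses one weight vector and makes only $O(m^2\log(1/\varepsilon))$ errors on such sequences. The exponent in Theorem 5 tends to 1 as $m$ grows. For conventional trainers, therefore, the factor $1/\varepsilon$ paid by raising the dead zone in small steps is nearly unavoidable.

### Example 2 (Two Outputs and One Hidden Neuron)

Let $\mathcal E$ be the class of undisturbed ENs with $m=n=1$, $h=2$, linear outputs, $s(0)=0$, $|W|\le1/2$, and all other weights and biases bounded by $1/\varepsilon$.

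*Theorem 6:* Let $\varepsilon\le1/81$. For both the maximum norm and the Euclidean norm, $d(\mathcal E,\varepsilon)=O(\log(1/\varepsilon))$. For the maximum norm, $M(\mathcal E,\varepsilon)=O(\log^2(1/\varepsilon))$. For the Euclidean norm,

$$\Big\lfloor\frac1{9\sqrt\varepsilon}\Big\rfloor\le M(\mathcal E,\varepsilon)=O\Big(\frac{\log(1/\varepsilon)}{\sqrt\varepsilon}\Big).$$

*Proof:* Changing each parameter by at most $\tau$ within the class changes the state by at most $6\tau$ and the output by $O(\tau/\varepsilon)$. The class can thus be approximated within $\varepsilon/6$ by $\varepsilon^{-O(1)}$ models. All upper bounds follow from Lemma 1(a) and Theorems 1 and 3.

For the lower bound, let $K=\lfloor1/(9\sqrt\varepsilon)\rfloor$, $x_k=k/K$, and $r_k=\frac12+9(k-1)\varepsilon$. Then $r_{K+1}+\varepsilon\le1$. The class contains the zero model and the models

$$f_k(x)=\Big(0,\ \frac{3\sqrt\varepsilon}2\Big(1+\tanh\frac{x-(k-\frac12)/K}{\varepsilon}\Big)\Big).$$

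Since $3\sqrt\varepsilon\,e^{-1/(K\varepsilon)}\le3K\varepsilon^{3/2}\le\varepsilon$, the value $f_k(x_k)$ is within $\varepsilon$ of $(0,3\sqrt\varepsilon)$, and $f_k(x_i)$ is within $\varepsilon$ of 0 for $i<k$.

In phase $k$, present $x_k$ repeatedly. If one of the points $(\pm r_k,3\sqrt\varepsilon)$ is farther than $r_k+2\varepsilon$ from $\hat y$, use it as a probe. Otherwise

$$(\hat y_2-3\sqrt\varepsilon)^2\le(r_k+2\varepsilon)^2-r_k^2\le4\varepsilon,$$

so $\hat y_2\ge\sqrt\varepsilon$. In that case strike with $y=(0,-r_{k+1})$ and end the phase. The error is at least $r_{k+1}+\sqrt\varepsilon>r_{K+1}+\varepsilon$.

All outputs in phase $k$ have norm at most $r_{k+1}$, because $\sqrt{r_k^2+9\varepsilon}\le r_k+9\varepsilon$. If phase $k$ reaches $K$ probes, stop. Then $f_k$ witnesses level $r_k+\varepsilon$, and these probes are excess errors. Otherwise the zero model witnesses level $r_{K+1}$, and all $K$ strikes are excess errors. ∎

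## V. Conclusion

The worst-case cost of adapting a dead zone is determined by its shape, through the modulus (5). It is logarithmic exactly for polytopes and has order $\varepsilon^{-1/2}$ for the Euclidean ball. A cascade of fixed dead zone trainers attains this cost for every norm, and its updates terminate. With one cascade per output, an EN reaches each output's own noise level after polylogarithmically many excess errors, provided that the hidden layer is given or is contractive and undisturbed. For a general EN, the same holds with the radius of information at slightly enlarged disturbance bounds in place of the noise level.

Two questions are left open. The price is sharp over model classes, but the exact power of $\log(1/\varepsilon)$ for a fixed EN architecture is not determined here. Also, the cascade is only as efficient as its stages. Theorem 1 reduces efficient adaptive training of the hidden layer, with a dead zone for each output, to efficient training at a known noise level, but it does not solve the latter problem.
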